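\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Exponential input-to-state stability of data-driven nonlinear predictive control under a necessary and sufficient condition on the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
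We consider unknown discrete-time feedback linearizable systems with input constraints and noisy outputs. Known constants bound the behavior of the plant near the equilibrium, and prior knowledge and offline data confine the plant to a compact family. We construct a two-mode predictive controller for exponential input-to-state stabilization, with any prescribed rate and a linear gain from sufficiently small online noise. It succeeds on a compact set of initial states if and only if causal controllers with exact measurements can bring the whole family from that set arbitrarily close to the equilibrium. Persistency of excitation is not required, and neither the basis function error nor the offline noise leaves an offset. The first mode solves a min--max problem, for which we claim no efficient algorithm. For small basis function error and noise, this mode can be omitted in two cases: the data are persistently exciting of order one and the initial state lies in a sublevel set of the nominal cost, or the plant is globally null controllable and the horizon is long enough. The second case needs no offline data.
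\end{abstract}

\section{Introduction}
In \cite{Report,Conf}, Alsalti, Lopez, Berberich, Allg\"ower and M\"uller extended the robust data-driven predictive controller of \cite{Berberich} to full-state feedback linearizable systems. They approximate the unknown nonlinearity by basis functions and assume that these functions, evaluated on the offline data, are persistently exciting of order $L+d+n$. Here $L$ is the horizon, $d$ the largest relative degree and $n$ the state dimension. Their main result \cite[Theorem~2]{Report} states that a $d$-step scheme is practically exponentially stable on a sublevel set of a Lyapunov function, provided that the approximation error and the noise are small. The residual set depends on both quantities.

Later results cover more general plants, but still rely on an accurate initial predictor or on other restrictions. The kernel scheme of \cite{Liu} is practically stable when its representation error is small. The offset is removed in \cite{Schimperna,Bold} under small error bounds that are proportional to the state and input. Adaptive methods avoid excitation conditions. For constrained nonlinear plants, \cite{Koehler} bounds the cumulative tracking error, assuming open-loop stability or small uncertainty. Finite mistake bounds are obtained in \cite{Ho}, given a robust controller for each candidate model. Exponential bounds with a linear noise gain are known for unconstrained linear plants \cite{Miller,MillerShahab}. These works do not determine from which initial states an unstable, input-constrained nonlinear plant can be stabilized with a given, possibly poor, data set.

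We answer this question for the system class of \cite{Report}. The aim is the estimate
\begin{equation}\label{ISS}
|z_t|\le C\rho^t|z_0|+C\max_{-d\le s<t}\rho^{t-s}|w_s|,\qquad t\ge0,
\end{equation}
where $z_t$ is an extended state, $w_s$ is sufficiently small online measurement noise and $\rho\in(0,1)$ is chosen by the user. In particular, the state converges to zero whenever the online noise does. Assuming known bounds on the plant near the origin, we prove two results.
\begin{itemize}
\item Suppose that the plants compatible with the data and the prior knowledge form a compact family. A two-mode predictive scheme achieves \eqref{ISS} on a compact set of initial states \emph{if and only if} the data are informative on that set (Theorem~\ref{thm:main}). Informativity only asks that controllers with exact measurements can bring the whole family arbitrarily close to the origin. It involves no rate, continuity or robustness. Thus the scheme attains every compact subset of the largest region that any causal controller can guarantee. The approximation error and the offline noise need not be small.
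\item For small approximation error and noise, the second mode alone achieves \eqref{ISS} under an explicit condition on the nominal cost (Theorem~\ref{thm:inner} and Corollary~\ref{cor}). This mode is a one-step predictive controller. The condition holds in the setting of \cite[Theorem~2]{Report}, for every $L\ge d$ and every sublevel set, with excitation of order one instead of $L+d+n$. For globally null controllable plants and long enough horizons it holds on any compact set without offline data.
\end{itemize}

Several ingredients are known. The term informativity comes from the linear theory in \cite{vanWaarde}; our version lets the controller keep learning. For a single known plant, asymptotic controllability implies robust stabilizability \cite{KellettTeel}, although a given stabilizing predictive controller may have no robustness \cite{Grimm}. We use dual-mode control \cite{Michalska}, min--max control over information sets \cite{Bertsekas}, optimistic prediction \cite{Curi}, exponential cost weights \cite{Anderson} and a scaled terminal cost \cite{Limon}. Samples are selected by a linear dependence test \cite{Engel}, as also done in \cite{Liu}, and discarded after a failed decrease test, in the spirit of \cite{FuBarmish}. Splitting time according to the noise-to-signal ratio follows \cite{Miller,MillerShahab}.

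Our controller differs from that of \cite{Report}, notably by using online data, and we make no new claim about the latter. As in \cite{Report}, optimization problems are solved globally and there are no output constraints. Our constants are conservative and grow exponentially with the number of basis functions. Without data, transients that are exponential in the dimension are unavoidable even for linear plants \cite{ChenHazan}.

\section{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $|x|_P^2=x^\top Px$. The Moore--Penrose inverse of $H$ is $H^\dagger$. The integers from $a$ to $b$ form the set $\mathbb Z_{[a,b]}$, and $u_{[a,b]}$ stacks $u_a,\dots,u_b$. A sequence is persistently exciting of order $k$ if its block Hankel matrix of depth $k$ has full row rank. Order one therefore means that its elements span the whole space. A maximum over an empty index set is zero.

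\section{Preliminaries}
Consider a full-state feedback linearizable system $x_{k+1}=f(x_k,u_k)$, $y_k=h(x_k)$ with $u_k,y_k\in\R^m$ and known relative degrees $d_1,\dots,d_m$ that sum to $n$. Put $d=\max_i d_i$ and $\Xi_k=(y_{1,[k,k+d_1-1]},\dots,y_{m,[k,k+d_m-1]})$. As in \cite{Report,Monaco}, we work with the normal form
\begin{equation}\label{plant}
\Xi_{k+1}=\cA\Xi_k+\cB\Phi(\zeta_k),\qquad y_k=\cC\Xi_k,\qquad \zeta_k=(u_k,\Xi_k),
\end{equation}
where $\Phi$ is unknown. In each block, $\cA$ shifts the entries up by one, $\cB$ writes to the last entry and $\cC$ reads the first. Hence $|\cA|\le1$, $|\cB|=|\cC|=1$, $\cA^d=0$, $\cB^\top\cB=I$ and $\cB^\top\cA=0$. Inputs lie in a closed set $\cU\ni0$. We write $\Omega(\varrho)=\{\zeta\in\cU\times\R^n:|\zeta|\le\varrho\}$.

The measurements are $\tilde y_k=y_k+w_k$. They define $\tilde\Xi_k=\Xi_k+\omega_k$, which satisfies
\begin{equation}\label{meas}
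|\omega_k|\le\sqrt d\max_{k\le s<k+d}|w_s|,\qquad \tilde\Xi_{k+1}=\cA\tilde\Xi_k+\cB\cB^\top\tilde\Xi_{k+1}.
\end{equation}
The identity holds because consecutive windows share their entries. As in \cite{Report}, $u_t$ is computed from measurements up to time $t-1$. We therefore use the extended state
\[
z_t=(\Xi_{t-d},u_{[t-d,t-1]})\in\cZ:=\R^n\times\cU^d .
\]
Its measured value $\tilde z_t=(\tilde\Xi_{t-d},u_{[t-d,t-1]})$ is available at time $t$. We write \eqref{plant} as $z_{t+1}=F_\Phi(z_t,u_t)$.

\begin{assumption}\label{as:plant}
Constants $\delta\in(0,1]$ and $K_\gamma,K_2,M>0$ are known such that the plant belongs to the class $\cP$ of continuous maps $\Phi:\cU\times\R^n\to\R^m$ with the following properties.
\begin{itemize}
\item[(a)] If $|\Xi|\le\delta$, some $u\in\cU$ satisfies $\Phi(u,\Xi)=0$ and $|u|\le K_\gamma|\Xi|$.
\item[(b)] Some matrix $D$ with $|D|\le M$ satisfies $|\Phi(\zeta)-D\zeta|\le K_2|\zeta|^2$ on $\Omega(\delta)$.
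\end{itemize}
\end{assumption}
Every plant considered in \cite{Report} has these properties for suitable constants. There, $\Phi$ is smooth with $\Phi(0)=0$, the linearizing feedback is locally Lipschitz and vanishes at the origin, and $0\in\operatorname{int}\cU$. Neither $D$ nor the input in (a) is known to the controller.

\begin{assumption}\label{as:basis}
The vector of basis functions $\Psi:\R^{m+n}\to\R^r$ is locally Lipschitz, $\Psi(0)=0$, and the first $m+n$ components of $\Psi(\zeta)$ equal $\zeta$.
\end{assumption}
Any locally Lipschitz $\Psi^\circ$ can be brought into this form by setting
\begin{equation}\label{augment}
\Psi(\zeta)=(\zeta,\Psi^\circ(\zeta)-\Psi^\circ(0)).
\end{equation}
If $|\Phi-G^\circ\Psi^\circ|\le\varepsilon^*$ on a set containing $0$, then $|\Phi-G\Psi|\le2\varepsilon^*$ there, with $G=[0\;\,G^\circ]$. Linear independence is not needed.

Assumptions~\ref{as:plant} and~\ref{as:basis} hold throughout. The next one is used only for the two-mode scheme.

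\begin{assumption}\label{as:family}
The prior knowledge and the offline data are described by a nonempty set $\cF\subset\cP$ that is compact in the topology of uniform convergence on compact sets.
\end{assumption}

\begin{remark}
A typical $\cF$ consists of all $\Phi\in\cP$ that have prescribed Lipschitz constants on the sets $\Omega(\varrho)$, satisfy $|\Phi-G\Psi|\le\varepsilon^*$ on a given set for some $|G|\le M$, and can reproduce the offline record up to output errors of size $w^*$. These conditions and those defining $\cP$ are closed, so $\cF$ is compact by the Arzel\`a--Ascoli theorem. The numbers $\varepsilon^*$ and $w^*$ are arbitrary, and the record may be empty.
\end{remark}

A \emph{causal controller with exact measurements} is any sequence of maps $u_t=\pi_t(z_0,\dots,z_t)\in\cU$.

\begin{definition}
Let $\cX(\cF)$ be the set of $z_0\in\cZ$ with the following property. For every $\beta>0$ there is a causal controller with exact measurements under which each $\Phi\in\cF$ satisfies $|z_t|<\beta$ at some time $t$, which may depend on $\Phi$. The data are \emph{informative on} $Z_0$ if $Z_0\subset\cX(\cF)$.
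\end{definition}
From a state outside $\cX(\cF)$, no causal controller can guarantee convergence, even without online noise.

\section{Two-mode nonlinear predictive control scheme}\label{sec:scheme}
The scheme starts in an outer mode, which brings the state near the origin, and then switches permanently to an inner mode. We describe the inner mode first.

\subsection{Inner mode}
Fix $\rho\in(0,1)$, $\mu>1/\rho$, a horizon $L\ge1$ and a stage cost $\ell(u,y)=|u|_R^2+|y|_Q^2$ with $Q,R\succ0$. The matrix $P=\sum_{j=0}^{d-1}\mu^{2j}(\cA^j)^\top\cA^j$ satisfies $P\succeq I$ and $\mu^2\cA^\top P\cA=P-I$.

A \emph{plan} is a pair $p=(\bar u_{[-d,L-1]},\bar\Xi_{[-d,L]})$ with $\bar u_k\in\cU$ and $\bar\Xi_{k+1}=\cA\bar\Xi_k+\cB\bar v_k$ for some $\bar v_k\in\R^m$. We put $\bar\zeta_k=(\bar u_k,\bar\Xi_k)$ and, for a weight $\lambda\ge1$,
\[
\|p\|^2=\sum_{k=-d}^{L-1}\mu^{2k}\ell(\bar u_k,\cC\bar\Xi_k)+\lambda\mu^{2L}|\bar\Xi_L|_P^2 .
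\]
The entries of any one $\bar\Xi_k$ occur as distinct entries of the outputs $\cC\bar\Xi_j$, $j<L$, and of $\bar\Xi_L$. Therefore
\begin{equation}\label{coercive}
|\bar\Xi_k|^2+\sum_{j=-d}^{L-1}|\bar u_j|^2\le b^2\|p\|^2,\qquad b^2:=\frac{\mu^{2d}}{\min\{1,\lambda_{\min}(Q),\lambda_{\min}(R)\}} .
\end{equation}
Note that $b\ge1$ is independent of $L$ and $\lambda$. On the linear space obtained by dropping the input constraints, $\|\cdot\|$ is a norm. Fix $\bar b\ge1$ such that $\|p\|$ is at most $\bar b$ times the largest of the $|\bar u_k|$ and $|\bar\Xi_k|$ on this space.

A \emph{memory} is a pair $\cM=(H,Y)$ of matrices with $r$ and $m$ rows, respectively, and equally many columns. A column of $Y$ records the response to the corresponding column of $H$. Put
\[
\Gamma=YH^\dagger,\qquad \Pi=I-HH^\dagger .
\]
For the empty memory, $\Gamma=0$ and $\Pi=I$. A memory is \emph{admissible} if $|\Gamma|\le2M$. The optimal control problem is
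\begin{subequations}\label{OCP}
\begin{align}
V(z,\cM)=\min_{\text{plans }p}\ &\|p\|\\
\text{s.t. }&(\bar\Xi_{-d},\bar u_{[-d,-1]})=z,\label{init}\\
&|\bar v_k-\Gamma\Psi(\bar\zeta_k)|\le M|\Pi\Psi(\bar\zeta_k)|,\qquad k\in\mathbb Z_{[-d,L-1]}.\label{slack}
\end{align}
\end{subequations}
If $\Psi(\bar\zeta_k)$ lies in the range of $H$, then \eqref{slack} is the usual data-based prediction $\bar v_k=Y\alpha_k$ with $\alpha_k=H^\dagger\Psi(\bar\zeta_k)$. Otherwise it allows a slack proportional to the distance from that range. The problem is always feasible: take zero future inputs and $\bar v_k=\Gamma\Psi(\bar\zeta_k)$. Its feasible set is closed, so a minimizer exists by \eqref{coercive}.

Given a threshold $\theta>0$ and an admissible initial memory, step $t$ of the inner mode is as follows.
\begin{enumerate}
\item Compute $V_t=V(\tilde z_t,\cM_t)$ and apply $u_t=\bar u_0$ from any minimizer.
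\item Once $\tilde y_t$ is measured, form $\psi_t=\Psi(u_{t-d},\tilde\Xi_{t-d})$ and $\tilde v_t=\cB^\top\tilde\Xi_{t-d+1}$.
\item If $|\Pi_t\psi_t|>\theta V_t$ and $([H_t\;\psi_t],[Y_t\;\tilde v_t])$ is admissible, take this pair as $\cM_{t+1}$ (\emph{append}).
\item If $|\Pi_t\psi_t|\le\theta V_t$ and $V(\tilde z_{t+1},\cM_t)\le\rho V_t$, set $\cM_{t+1}=\cM_t$ (\emph{keep}).
\item In all other cases, let $\cM_{t+1}$ be empty (\emph{erase}).
\end{enumerate}
Every $\cM_t$ is admissible, and each append raises the rank of $H_t$ by one.

The parameters depend on a design level $c\ge1$. Let $K\ge1$ be a Lipschitz constant of $\Psi$ on the ball of radius $bc+1$. Choose, in this order,
\begin{gather}
\lambda\ge\max\{c^2/\delta^2,\ \lambda_{\max}(R)K_\gamma^2+\lambda_{\max}(Q)\},\qquad \Lambda=\bar b\,(2+3MK)^{L+d},\label{lambda}\\
K_1=2M+Kb+1,\qquad 0<\theta\le\min\Big\{M,\frac{\rho-1/\mu}{\Lambda K_1c}\Big\},\qquad \eta=\frac\theta2\Big(1+\frac{Kb}\theta\Big)^{-r}.\label{theta}
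\end{gather}
No bound on the noise or on the approximation error enters these choices.

\subsection{Outer mode}
An \emph{information set} is a compact, possibly empty, set $\mathcal I\subset\cF\times\cZ$. For a tolerance $\nu\ge0$, an input $u$ and an observation $o\in\cZ$, its successor is the information set
\[
S_\nu(\mathcal I,u,o)=\big\{(\Phi,z')\in\cF\times\cZ:\ |z'-o|\le\nu,\ |z'-F_\Phi(z,u)|\le\nu\text{ for some $z$ with }(\Phi,z)\in\mathcal I\big\}.
\]
Fix a target radius $\beta>0$. For $\nu>0$ let $\cU_\nu=\{u\in\cU:|u|\le1/\nu\}$. Let $\cW_0^\nu$ consist of the information sets all of whose elements satisfy $|z|<\beta$, and put
\[
\cW_{k+1}^\nu=\cW_k^\nu\cup\{\mathcal I:\ \text{some $u\in\cU_\nu$ has $S_\nu(\mathcal I,u,o)\in\cW_k^\nu$ for all $o\in\cZ$}\}.
\]
Then $N_\nu(\mathcal I)=\inf\{k:\mathcal I\in\cW_k^\nu\}$, possibly infinite, is the shortest horizon within which feedback is certain to reach the target.

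Let $\mathbb B_\nu(z)$ be the closed ball in $\cZ$ of radius $\nu$ around $z$. The outer mode starts from $\mathcal I_0=\cF\times\mathbb B_\nu(\tilde z_0)$. While $N_\nu(\mathcal I_t)>0$, it sets
\begin{equation}\label{outer}
u_t\in\operatorname*{arg\,min}_{u\in\cU_\nu}\ \sup_{o\in\cZ}N_\nu(S_\nu(\mathcal I_t,u,o)),\qquad \mathcal I_{t+1}=S_\nu(\mathcal I_t,u_t,\tilde z_{t+1}).
\end{equation}
The minimum is attained because its values are nonnegative integers or $\infty$. We call \eqref{outer} feasible if the minimum is finite. At the first time $\tau$ with $N_\nu(\mathcal I_\tau)=0$, the inner mode takes over with empty memory.

\subsection{Correction of approximate plans}
The analysis has four parts. Lemma~\ref{lem:repair} turns approximately feasible plans into feasible ones. Section~\ref{sec:lyap} uses it to bound $V_t$ and to prove its decay. Section~\ref{sec:feas} shows that informativity makes \eqref{outer} initially and recursively feasible for a positive tolerance. Section~\ref{sec:stab} proves the stability theorems.

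\begin{lemma}\label{lem:repair}
Let $\cM$ be admissible, let $p$ be a plan with $\|p\|\le c$, and let $z=(\Xi,\bar u_{[-d,-1]})$. Suppose that, for some $\Delta\le1/\Lambda$ and all $k\in\mathbb Z_{[-d,L-1]}$,
\[
|\bar\Xi_{-d}-\Xi|\le\Delta,\qquad |\bar v_k-\Gamma\Psi(\bar\zeta_k)|\le M|\Pi\Psi(\bar\zeta_k)|+\Delta .
\]
Then $V(z,\cM)\le\|p\|+\Lambda\Delta$.
\end{lemma}
\begin{proof}
We build a feasible plan $p'$ with the same inputs and $\Xi'_{-d}=\Xi$. Given $\zeta'_k=(\bar u_k,\Xi'_k)$, let $v'_k$ be the point nearest to $\bar v_k$ in the ball with center $\Gamma\Psi(\zeta_k')$ and radius $M|\Pi\Psi(\zeta_k')|$. Put $a_k=|\Xi'_k-\bar\Xi_k|$.

If $a_k\le1$, both $\bar\zeta_k$ and $\zeta'_k$ have norm at most $bc+1$. Replacing $\bar\zeta_k$ by $\zeta_k'$ then moves the center by at most $2MKa_k$ and changes the radius by at most $MKa_k$. Hence $|v'_k-\bar v_k|\le\Delta+3MKa_k$ and $a_{k+1}\le(1+3MK)a_k+\Delta$. By induction, $a_k\le(2+3MK)^{k+d}\Delta\le1$ for all $k\le L$. Thus $\|p'-p\|\le\Lambda\Delta$.
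\end{proof}

\section{Lyapunov function candidate: Bounds and decay}\label{sec:lyap}
The Lyapunov function candidate is the optimal value $V_t$ of the inner mode. By \eqref{coercive},
\begin{equation}\label{lower}
|(\tilde z_t,u_t)|\le bV_t .
\end{equation}
For an upper bound, put $C_0=2\Lambda(1+MK)$ and let $|z|\le1/C_0$. Consider the plan that has the past inputs of $z$ and is zero otherwise. Its norm is at most $\Lambda|z|\le1$, and it satisfies the hypotheses of Lemma~\ref{lem:repair} with $\Delta=(1+2MK)|z|$. Hence every admissible memory satisfies
\begin{equation}\label{upper}
V(z,\cM)\le C_0|z|\quad\text{if }|z|\le1/C_0,\qquad\quad V(z,\cM)\le cC_0|z|\quad\text{if }V(z,\cM)\le c.
\end{equation}
The second bound follows from the first, since it is trivial for $|z|>1/C_0$.

We next show that accurate data are not erased. For a matrix $G\in\R^{m\times r}$ with $|G|\le M$, define the error of a memory by
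\[
E(\cM,G)=|(Y-GH)H^\dagger|=|\Gamma-G(I-\Pi)|.
\]
It satisfies
\begin{equation}\label{pred}
|\Gamma|\le M+E(\cM,G),\qquad |\Gamma\psi-G\psi|\le E(\cM,G)|\psi|+M|\Pi\psi|\quad\text{for all }\psi\in\R^r .
\end{equation}
Call a time $t$ \emph{clean for $G$} if
\[
V_t\le c,\qquad |\tilde v_t-G\psi_t|\le\eta V_t,\qquad |\Phi-G\Psi|\le\eta V_t\ \text{ on }\Omega(bV_t).
\]

\begin{lemma}\label{lem:clean}
Let $|G|\le M$ and $E(\cM_s,G)\le\eta$, and let the times $s,\dots,t$ be clean for $G$. Then none of the steps $s,\dots,t$ erases the memory, and $E(\cM_j,G)\le\theta$ for $j\in\mathbb Z_{[s,t+1]}$.
\end{lemma}
\begin{proof}
By induction on $t$, we may assume that no step in $\mathbb Z_{[s,t-1]}$ erases and that $E(\cM_t,G)\le\theta$. At every clean time $j$, \eqref{lower} gives $|\psi_j|\le KbV_j$.

\emph{Case 1: $|\Pi_t\psi_t|>\theta V_t$.} Then $V_t>0$. Put $g=\Pi_t\psi_t/|\Pi_t\psi_t|^2$, so that $|g|<1/(\theta V_t)$. Greville's formula \cite{Greville} for a column outside the range of $H_t$ reads
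\[
[H_t\;\psi_t]^\dagger=\begin{bmatrix}H_t^\dagger(I-\psi_tg^\top)\\ g^\top\end{bmatrix}.
\]
The error $E'$ of the enlarged memory is therefore the norm of $(Y_t-GH_t)H_t^\dagger(I-\psi_tg^\top)+(\tilde v_t-G\psi_t)g^\top$. With $E=E(\cM_t,G)$, this gives $E'\le(1+Kb/\theta)E+\eta/\theta$. Since $Kb\ge1$,
\[
E'+\eta\le(1+Kb/\theta)(E+\eta).
\]
The same inequality holds for all earlier appends since time $s$. Each enlargement raises the rank, so there are at most $r$ of them, including the present one. Hence $E'\le2\eta(1+Kb/\theta)^r=\theta\le M$. By \eqref{pred} the enlarged memory is admissible, and step $t$ appends.

\emph{Case 2: $|\Pi_t\psi_t|\le\theta V_t$.} Let $p$ be the minimizer used at time $t$. From $\lambda|\bar\Xi_L|^2\le c^2$ and \eqref{lambda} we get $|\bar\Xi_L|\le\delta$. Let $\bar u_L$ be the input provided by Assumption~\ref{as:plant}(a), and put $\bar v_L=0=\Phi(\bar\zeta_L)$. By \eqref{lambda} and the definition of $P$,
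\[
\ell(\bar u_L,\cC\bar\Xi_L)+\lambda\mu^2|\cA\bar\Xi_L|_P^2\le\lambda|\bar\Xi_L|_P^2 .
\]
Let $p^+$ be obtained from $p$ by adding this step, deleting the first step and shifting the indices. Then $\|p^+\|\le V_t/\mu$, and in particular $|\bar\zeta_L|\le bV_t$. The past inputs of $p^+$ are those of $\tilde z_{t+1}$.

As a candidate for $V(\tilde z_{t+1},\cM_t)$, the plan $p^+$ can violate only the initial condition and the last instance of \eqref{slack}. By \eqref{meas}, \eqref{slack} and \eqref{pred},
\[
|\bar\Xi_{-d+1}-\tilde\Xi_{t-d+1}|=|\bar v_{-d}-\tilde v_t|\le2M|\Pi_t\psi_t|+\theta|\psi_t|+\eta V_t\le\theta K_1V_t .
\]
Since $\Phi(\bar\zeta_L)=0$ and $t$ is clean, $|G\Psi(\bar\zeta_L)|\le\eta V_t$. Hence \eqref{pred} gives
\[
|\bar v_L-\Gamma_t\Psi(\bar\zeta_L)|\le\eta V_t+\theta KbV_t+M|\Pi_t\Psi(\bar\zeta_L)|\le M|\Pi_t\Psi(\bar\zeta_L)|+\theta K_1V_t .
\]
By \eqref{theta}, Lemma~\ref{lem:repair} applies with $\Delta=\theta K_1V_t\le1/\Lambda$. It yields $V(\tilde z_{t+1},\cM_t)\le(1/\mu+\Lambda\theta K_1)V_t\le\rho V_t$, so step $t$ keeps the memory.
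\end{proof}

To verify that a time is clean, put $e_t=|\omega_{t-d}|+|\omega_{t-d+1}|$. We have $\tilde v_t=\Phi(\zeta_{t-d})+\cB^\top\omega_{t-d+1}$. If $V_t\le c$, $e_t\le1$ and $|G|\le M$, it follows that
\begin{equation}\label{resid}
|\zeta_{t-d}|\le bV_t+e_t,\qquad |\tilde v_t-G\psi_t|\le(1+MK)e_t+|\Phi(\zeta_{t-d})-G\Psi(\zeta_{t-d})|.
\end{equation}
Near the origin we compare with the linearization of the plant. The resulting estimate holds for every admissible initial memory, however inaccurate. Define
\begin{gather*}
\kappa=\frac{\eta}{2(1+MK)},\qquad C_1=C_0b(1+M+K_2),\qquad C_2=(2C_1/\rho)^{2r+1},\\
\delta_1=\min\Big\{\frac{\delta}{b+1},\frac1{2C_1},\frac{\eta}{2K_2(b+1)^2}\Big\},\qquad \delta_0=\frac{\delta_1}{C_2},\qquad \bar e=\frac{\kappa\delta_0}{2C_1},\qquad \beta_0=\frac{\delta_0}{2C_0}.
\end{gather*}
Then $\kappa\le1$ and $\bar e\le\min\{\kappa\delta_0,\beta_0,1/\Lambda\}$.

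\begin{lemma}\label{lem:local}
Let $\Phi\in\cP$. Suppose that the inner mode runs from time $\tau$ on, that $V_\tau\le\delta_0$, and that $e_t\le\bar e$ for $t\ge\tau$. Then, for all $t\ge\tau$,
\begin{equation}\label{localV}
V_t\le C_2\max\Big\{\rho^{t-\tau}V_\tau,\ \frac{2C_1}{\kappa}\max_{\tau\le s<t}\rho^{t-1-s}e_s\Big\}\le\delta_1 .
\end{equation}
Moreover, for a constant $C_3$ that does not depend on $\Phi$ or $\cM_\tau$,
\begin{equation}\label{localz}
|z_t|\le bC_2\rho^{t-\tau}V_\tau+C_3\max_{\tau-d\le s<t}\rho^{t-s}|w_s| .
\end{equation}
Under the noise bound above, $|z_\tau|\le\beta_0$ implies $V_\tau\le\delta_0$.
\end{lemma}
\begin{proof}
Consider first a time $j\ge\tau$ with $V_j\le\delta_1$. By \eqref{resid}, $|\zeta_{j-d}|\le\delta\le1$, so $|\Phi(\zeta_{j-d})|\le(M+K_2)|\zeta_{j-d}|$. Together with \eqref{meas} and \eqref{lower}, this gives
\[
|\tilde z_{j+1}|\le bV_j+|\tilde v_j|\le b(1+M+K_2)(V_j+e_j)\le1/C_0 .
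\]
Whatever happens to the memory, \eqref{upper} now implies
\begin{equation}\label{onestep}
V_{j+1}\le C_1(V_j+e_j).
\end{equation}
Let $G_0=[D\;\,0]$, so that $G_0\Psi(\zeta)=D\zeta$. On $\Omega((b+1)V_j)$ we have $|\Phi-G_0\Psi|\le K_2(b+1)^2V_j^2\le\eta V_j/2$. By \eqref{resid}, the time $j$ is therefore clean for $G_0$ whenever $e_j\le\kappa V_j$.

We prove \eqref{localV} by induction on $t$. Suppose that $V_j\le\delta_1$ for $\tau\le j<t$. Let $s\in\mathbb Z_{[\tau,t]}$ be the smallest index such that $e_j\le\kappa V_j$ for all $j\in\mathbb Z_{[s,t-1]}$. Either $s=\tau$, or $V_{s-1}<e_{s-1}/\kappa$ and then $V_s\le2C_1e_{s-1}/\kappa$ by \eqref{onestep}.

The times $s,\dots,t-1$ are clean for $G_0$. At most one of these steps erases, because the empty memory has error zero and Lemma~\ref{lem:clean} excludes a second erasure. There are at most $r$ appends before it and at most $r$ after it. At each of these at most $2r+1$ steps, $V_{j+1}\le2C_1V_j$ by \eqref{onestep}. All other steps keep the memory and so satisfy $V_{j+1}\le\rho V_j$ by construction. Thus $V_t\le C_2\rho^{t-s}V_s$, which gives the first inequality in \eqref{localV}. The second follows from the definitions of $\delta_0$ and $\bar e$.

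For \eqref{localz}, use $|z_t|\le bV_t+|\omega_{t-d}|$, \eqref{meas}, and $\rho^{t-1-s}e_s\le2\sqrt d\,\rho^{-d-1}\max_{s-d\le j\le s}\rho^{t-j}|w_j|$. Finally, $|z_\tau|\le\beta_0$ gives $|\tilde z_\tau|\le\delta_0/C_0$, and \eqref{upper} applies.
\end{proof}

\section{Recursive feasibility}\label{sec:feas}
Problem \eqref{OCP} is always feasible, so it remains to treat \eqref{outer}. The controllers in the definition of $\cX(\cF)$ may be discontinuous and may exploit arbitrarily small differences between plants. No bound on their reaching times is assumed either. Nevertheless, their existence implies feasibility with a finite horizon and a positive tolerance.

Fix a metric for the topology of $\cF$. On $\cF\times\cZ$ use the maximum of this metric and the Euclidean distance. The closed $\nu$-neighborhood $\mathcal I^\nu$ of an information set is compact, with $\emptyset^\nu=\emptyset$. The map $(\Phi,z)\mapsto F_\Phi(z,u)$ is continuous. Induction on $k$ in the definition of $\cW_k^\nu$ shows that
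\begin{equation}\label{mono}
\mathcal I'\subset\mathcal I,\quad 0<\nu'\le\nu\qquad\Longrightarrow\qquad N_{\nu'}(\mathcal I')\le N_\nu(\mathcal I).
\end{equation}
Call $\mathcal I$ \emph{robustly feasible} if $N_\nu(\mathcal I^\nu)<\infty$ for some $\nu>0$. The next lemma shows that this property propagates backwards along \emph{noise-free} transitions.

\begin{lemma}\label{lem:back}
Let $\mathcal I$ be an information set and $u\in\cU$. If $S_0(\mathcal I,u,o)$ is robustly feasible for every $o\in\cZ$, then so is $\mathcal I$.
\end{lemma}
\begin{proof}
Suppose not. For every integer $j\ge\max\{1,|u|\}$ we have $N_{1/j}(\mathcal I^{1/j})=\infty$ and $u\in\cU_{1/j}$. Hence there is $o_j$ such that $\mathcal J_j=S_{1/j}(\mathcal I^{1/j},u,o_j)$ satisfies $N_{1/j}(\mathcal J_j)>j$. In particular $\mathcal J_j\ne\emptyset$. Since $\mathcal I^1$ is compact, the $o_j$ are bounded. Pass to a subsequence with $o_j\to o$, and put $\mathcal J=S_0(\mathcal I,u,o)$. By hypothesis, $N_\nu(\mathcal J^\nu)<\infty$ for some $\nu>0$.

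Take any points $(\Phi_j,z'_j)\in\mathcal J_j$ for infinitely many $j$, with predecessors $(\Phi_j,z_j)\in\mathcal I^{1/j}$. A subsequence of the predecessors converges to some $(\Phi,z)\in\mathcal I$. Along it, $z'_j$ converges both to $o$ and to $F_\Phi(z,u)$. Thus $(\Phi_j,z'_j)$ converges to a point of $\mathcal J$. It follows that $\mathcal J_j\subset\mathcal J^\nu$ for all large $j$. By \eqref{mono}, $j<N_{1/j}(\mathcal J_j)\le N_\nu(\mathcal J^\nu)$ for all large $j$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:feas}
Let Assumption~\ref{as:family} hold, let $\beta>0$, and let $Z_0\subset\cX(\cF)$ be nonempty and compact. Then there are $\nu,\varrho>0$ and an integer $\bar N$ with the following property. Suppose that the plant differs from some member of $\cF$ by at most $\nu$ on $\Omega(\varrho)$, that $z_0\in Z_0$, and that $|\omega_k|\le\nu$ for $k\ge-d$. Then \eqref{outer} is feasible throughout the outer mode, which ends at a time $\tau\le\bar N$. Moreover, $|z_t|\le\varrho$ for $t\le\tau$, $|z_\tau|<\beta$, and $\tau=0$ if $|z_0|<\beta/2$.
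\end{theorem}
\begin{proof}
\emph{One initial state.} Let $z\in Z_0$, and let $\pi$ be a causal controller that brings every plant of $\cF$ from $z$ into the open ball of radius $\beta$. Suppose that $\cF\times\{z\}$ is not robustly feasible. Put $\cF_0=\cF$ and $o_0=z$. Given a set $\cF_t\times\{o_t\}$ that is not robustly feasible, let $\hat u_t=\pi_t(o_0,\dots,o_t)$. By Lemma~\ref{lem:back} there is $o_{t+1}$ such that
\[
S_0(\cF_t\times\{o_t\},\hat u_t,o_{t+1})=\cF_{t+1}\times\{o_{t+1}\},\qquad \cF_{t+1}:=\{\Phi\in\cF_t:F_\Phi(o_t,\hat u_t)=o_{t+1}\},
\]
is not robustly feasible either.

Each $\cF_t$ is nonempty and each $|o_t|\ge\beta$, since otherwise a small neighborhood of $\cF_t\times\{o_t\}$ would lie in $\cW_0^\nu$. The nested compact sets $\cF_t$ thus have a common element. Under $\pi$, this plant generates the trajectory $o_0,o_1,\dots$, which never enters the ball. This contradicts the choice of $\pi$. Hence $N_{\nu_z}(\cF\times\mathbb B_{\nu_z}(z))<\infty$ for some $\nu_z>0$.

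\emph{Uniformity.} Cover $Z_0$ by finitely many open balls with centers $z^i\in Z_0$ and radii $\nu_i/2$, where $\nu_i=\nu_{z^i}$. Let $\bar N$ be the largest of the corresponding horizons, and put $\nu=\min\{1,\beta/4,\min_i\nu_i/4\}$. Since $|\tilde z_0-z_0|\le\nu$, the ball $\mathbb B_\nu(\tilde z_0)$ lies in some $\mathbb B_{\nu_i}(z^i)$. By \eqref{mono}, $N_\nu(\mathcal I_0)\le\bar N$. If $|z_0|<\beta/2$, all states in $\mathcal I_0$ have norm less than $\beta$, so $\tau=0$.

\emph{Closed loop.} If $0<N_\nu(\mathcal I_t)<\infty$, the definition of $\cW_k^\nu$ shows that the minimum in \eqref{outer} is at most $N_\nu(\mathcal I_t)-1$. So \eqref{outer} stays feasible and $\tau\le\bar N$. Put $\varrho_0=\max_{z\in Z_0}|z|$,
\[
\varrho_{k+1}=\varrho_k+1+\max\{|F_\Phi(z,u)|:\Phi\in\cF,\ z\in\cZ,\ |z|\le\varrho_k,\ u\in\cU_\nu\},
\]
and $\varrho=\varrho_{\bar N+1}$. Let $\hat\Phi\in\cF$ be within $\nu$ of the plant on $\Omega(\varrho)$. If $t<\tau$ and $|z_t|\le\varrho_t$, then $|z_{t+1}-F_{\hat\Phi}(z_t,u_t)|\le\nu$. Also $|z_{t+1}-\tilde z_{t+1}|\le\nu$. By induction, $|z_t|\le\varrho_t$ and $(\hat\Phi,z_t)\in\mathcal I_t$ for all $t\le\tau$. Since $\mathcal I_\tau\in\cW_0^\nu$, we obtain $|z_\tau|<\beta$.
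\end{proof}

\section{Exponential input-to-state stability}\label{sec:stab}
We can now prove the main result. Afterwards we give conditions under which the outer mode is unnecessary.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant}--\ref{as:family} hold, fix $L\ge1$ and $Q,R\succ0$, and let $Z_0\subset\cZ$ be nonempty and compact. The following statements are equivalent.
\begin{itemize}
\item[(i)] The data are informative on $Z_0$.
\item[(ii)] For every $\rho\in(0,1)$ there are parameters $\mu,\lambda,\theta,\beta,\nu>0$ of the two-mode scheme and constants $\bar w,\varrho,C>0$ with the following property. Let $\Phi\in\cP$ differ from some member of $\cF$ by at most $\nu$ on $\Omega(\varrho)$, let $z_0\in Z_0$, and let $|w_k|\le\bar w$ for $k\ge-d$. Then the scheme is feasible at all times, $u_t\in\cU$, and \eqref{ISS} holds.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (ii), and fix a rule for selecting minimizers. For $w=0$ the scheme is a causal controller with exact measurements, and $z_t\to0$ for every $\Phi\in\cF$ and $z_0\in Z_0$. This proves (i).

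Assume (i). Design the inner mode with $\mu=2/\rho$ and $c=1$, and take $\beta=\beta_0$. Let $\nu,\varrho,\bar N$ be given by Theorem~\ref{thm:feas}, and put $\bar w=\min\{\bar e,\nu\}/(2\sqrt d)$. Then $e_t\le\bar e$ and $|\omega_k|\le\nu$. Either $\tau=0$, or $|z_0|\ge\beta/2$. In both cases,
\[
|z_t|\le C_4\rho^t|z_0|\quad\text{for }t\le\tau,\qquad C_4:=\max\{1,2\varrho\rho^{-\bar N}/\beta\}.
\]
Since $|z_\tau|<\beta_0$, Lemma~\ref{lem:local} applies from time $\tau$ on. By \eqref{upper}, $V_\tau\le C_0(C_4\rho^\tau|z_0|+|\omega_{\tau-d}|)$. Substituting this into \eqref{localz} and using \eqref{meas} gives \eqref{ISS}.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:local}, $\cX(\cF)$ contains all $z\in\cZ$ with $|z|\le\beta_0$, whatever the data. By (ii), informativity on $Z_0$ persists when $\cF$ is enlarged by plants of $\cP$ that are $\nu$-close to it on $\Omega(\varrho)$. Applied to singletons, the theorem also shows that $\cX(\cF)$ is exactly the set of states from which one causal controller achieves $z_t\to0$ for all of $\cF$.
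\end{remark}

\begin{remark}
For exact basis functions and exact data, $\cX(\cF)$ is described by a finite recursion. Let $\cF(H,Y)=\{G\Psi:G\in\mathcal G,\ GH=Y\}\subset\cP$ for a compact set $\mathcal G$ of matrices. As long as $\Psi(\zeta_{t-d})$ lies in the range of $H$, all these plants produce the same successor, so a controller acts as a fixed input sequence. Hence $z_0\in\cX(\cF(H,Y))$ if and only if some input sequence does one of two things. Either it achieves $z_t\to0$ with all these vectors in the range of $H$, or it leads to a first time $t$ at which $\psi=\Psi(\zeta_{t-d})$ leaves the range and
\[
F_{G\Psi}(z_t,u_t)\in\cX\big(\cF([H\;\psi],[Y\;G\psi])\big)\qquad\text{for all }G\in\mathcal G\text{ with }GH=Y .
\]
The recursion has depth at most $r-\operatorname{rank}H$.
\end{remark}

\begin{example}
Let $y_{k+1}=2y_k+gu_k$ with $\cU=[-1,1]$ and unknown $g\in\{-1,1\}$. An offline record with zero input leaves both plants in $\cF$. For known $g$, the output $y_k$ can be steered to zero exactly when $|y_k|<1$. For $z_0=(y_{-1},0)$ this means $|y_{-1}|<1/2$. For unknown $g$, the inputs $u_0$ and $u_1$ are chosen before any information arrives, and $y_2=8y_{-1}+g(2u_0+u_1)$. If $|y_{-1}|\ge1/8$, one of the two plants has $|y_k|\ge1$ for all $k\ge2$. If $|y_{-1}|<1/8$, the inputs $u_0=1/2$, $u_1=-1$ reveal $g$ at time $2$ and leave $|y_2|<1$. So $(y_{-1},0)\in\cX(\cF)$ if and only if $|y_{-1}|<1/8$. Theorem~\ref{thm:main} gives \eqref{ISS} on every compact part of this interval, although the data say nothing about the sign of the input gain.
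\end{example}

We turn to the inner mode alone. Let $W_L(z)$ be the infimum of $\|p\|$ over the plans that satisfy \eqref{init}, the true dynamics $\bar v_k=\Phi(\bar\zeta_k)$ and $\bar\Xi_L=0$. This nominal cost does not depend on $\lambda$. Its sublevel sets play the role of the sets $\{V\le V_{ROA}\}$ in \cite{Report}.

\begin{theorem}\label{thm:inner}
Let Assumptions~\ref{as:plant} and~\ref{as:basis} hold, and design the inner mode for a rate $\rho\in(0,1)$ and a level $c\ge1$. There are $\bar\varepsilon,\bar w,C>0$, depending only on the design and on the constants in Assumption~\ref{as:plant}, with the following property. Let $\cM_0=(H_0,Y_0)$ be a memory, possibly empty, and put $q=r-\operatorname{rank}H_0$. Suppose that
\begin{itemize}
\item[(a)] some $G$ with $|G|\le M$ satisfies $E(\cM_0,G)\le\bar\varepsilon$ and $|\Phi-G\Psi|\le\bar\varepsilon$ on $\Omega(bc+1)$;
\item[(b)] there are levels $1\le c_0\le\dots\le c_q\le c$ such that $W_L(z_0)\le c_0-1$ and, for $0\le j<q$,
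\begin{equation}\label{levels}
W_L(F_\Phi(z,u))\le c_{j+1}-1\qquad\text{for all }(z,u)\in\cZ\times\cU\text{ with }|(z,u)|\le bc_j+1;
\end{equation}
\item[(c)] $|w_k|\le\bar w$ for $k\ge-d$.
\end{itemize}
Then the inner mode, started at $t=0$ with memory $\cM_0$, satisfies \eqref{ISS}.
\end{theorem}
\begin{proof}
Put $\bar\varepsilon=\eta\delta_0/2$ and $\bar w=\bar e/(2\sqrt d)$. Then $e_t\le\bar e$, and $\cM_0$ is admissible by \eqref{pred}. We first show that
\begin{equation}\label{compare}
E(\cM_t,G)\le\theta,\quad W_L(z_t)\le c-1\qquad\Longrightarrow\qquad V_t\le W_L(z_t)+1 .
\end{equation}
Consider a plan from the definition of $W_L(z_t)$ with norm at most $c$. It misses the initial condition $\tilde z_t$ by at most $\bar e\le1/\Lambda$. By \eqref{pred}, it violates \eqref{slack} by at most $\bar\varepsilon+\theta Kbc\le\theta K_1c\le1/\Lambda$. Lemma~\ref{lem:repair} with $\Delta=1/\Lambda$ gives \eqref{compare}. In particular, $V_0\le c_0$.

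Let $\tau\le\infty$ be the first time with $V_\tau\le\delta_0$, and let $j(t)$ count the appends before time $t$. We claim that, for every finite $t\le\tau$, no erasure occurs before $t$ and $V_t\le c_{j(t)}$. Suppose that this holds up to some $t<\tau$. For each $s\le t$ we have $\delta_0<V_s\le c$, and \eqref{resid} gives
\[
|\tilde v_s-G\psi_s|\le(1+MK)\kappa\delta_0+\bar\varepsilon=\eta\delta_0\le\eta V_s .
\]
Together with (a), this shows that the times $0,\dots,t$ are clean for $G$. By Lemma~\ref{lem:clean}, step $t$ does not erase and $E(\cM_{t+1},G)\le\theta$. If the step keeps the memory, then $V_{t+1}\le\rho V_t$. If it appends, then $j(t)<q$, and $|(z_t,u_t)|\le bc_{j(t)}+1$ by \eqref{lower}. Now \eqref{levels} and \eqref{compare} give $V_{t+1}\le c_{j(t)+1}$. This proves the claim.

At an append before time $\tau$ we have $V_{t+1}\le c\le(c/\delta_0)V_t$, and there are at most $q\le r$ such steps. Hence
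\[
V_t\le\big(c/(\rho\delta_0)\big)^r\rho^tV_0\qquad\text{for }t\le\tau,
\]
so $\tau$ is finite. By \eqref{upper}, $V_0\le cC_0(|z_0|+|\omega_{-d}|)$. For $t\le\tau$, \eqref{ISS} now follows from $|z_t|\le bV_t+|\omega_{t-d}|$ and \eqref{meas}. For $t\ge\tau$ it follows from \eqref{localz}.
\end{proof}

The first part of the following corollary covers the setting of \cite[Theorem~2]{Report}, with locally Lipschitz basis functions as in \cite{Conf}.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:plant} hold, let $\Psi^\circ$ be locally Lipschitz, and define $\Psi$ by \eqref{augment}.
\begin{enumerate}
\item \emph{Excitation of order one.} Fix any $L\ge d$ and $c\ge1$. Consider $N_{\rm d}$ offline samples with noise bound $w^*$ such that the matrix $H^\circ$ with columns $\Psi^\circ(u_k^{\rm d},\tilde\Xi_k^{\rm d})$ has full row rank. Let $|\Phi-G^\circ\Psi^\circ|\le\varepsilon^*$ on $\Omega(bc+1)$ and along the offline trajectory, with $|G^\circ|\le M$. Let $K^\circ$ be a Lipschitz constant of $\Psi^\circ$ on a set containing the true and the measured samples. If
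\begin{equation}\label{small}
2\varepsilon^*\le\bar\varepsilon,\qquad \sqrt{N_{\rm d}}\,\big(\varepsilon^*+(1+MK^\circ)\sqrt d\,w^*\big)\le\bar\varepsilon\,\sigma_{\min}(H^\circ),
\end{equation}
then the inner mode, initialized from these samples, satisfies \eqref{ISS} whenever $W_L(z_0)\le c-1$ and $|w_k|\le\bar w$ for all $k$.
\item \emph{No offline data.} Suppose that every $z\in\cZ$ can be steered to the origin with inputs in $\cU$, and let $Z_0\subset\cZ$ be compact. There are $c$ and $L_0$ such that, for each $L\ge L_0$, the inner mode with empty initial memory satisfies \eqref{ISS} on $Z_0$, provided that $|w_k|\le\bar w$ for all $k$ and $|\Phi-G\Psi|\le\bar\varepsilon$ on $\Omega(bc+1)$ for some $|G|\le M$. If $\cU=\R^m$ and the linearizing feedback is globally defined and continuous, one can take $L_0=d$.
\end{enumerate}
Here $\bar\varepsilon$ and $\bar w$ are the constants of Theorem~\ref{thm:inner} for the respective design.
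\end{corollary}
\begin{proof}
1) Let $Y^\circ$ have the columns $\cB^\top\tilde\Xi^{\rm d}_{k+1}$. Take $H_0=\operatorname{diag}(I_{m+n},H^\circ)$, $Y_0=[0\;\,Y^\circ]$ and $G=[0\;\,G^\circ]$. Then $q=0$, so \eqref{levels} is void. As in \eqref{resid}, each column of $Y^\circ-G^\circ H^\circ$ has norm at most $\varepsilon^*+(1+MK^\circ)\sqrt d\,w^*$. Since $E(\cM_0,G)=|(Y^\circ-G^\circ H^\circ)(H^\circ)^\dagger|$, condition (a) follows from \eqref{small}.

2) The empty memory has error zero, so it suffices to find the levels in (b). Since $\Phi(0)=0$, the function $W_L$ is nonincreasing in $L$. Given $z$, choose inputs that steer it to the origin. By continuity, the same inputs bring $\Xi$ into the ball of radius $\delta$ from all extended states near $z$. From there, $d$ applications of Assumption~\ref{as:plant}(a) reach zero, because $|\cA|\le1$ and $\cA^d=0$. By a finite covering, $W_L$ is thus bounded on any given compact set once $L$ is large enough. The constant $b$ does not depend on $L$. We can therefore choose $c_0,\dots,c_r=:c$ successively, increasing $L_0$ at each of these finitely many steps. In the unconstrained case, the linearizing feedback produces $\bar v_0=\dots=\bar v_{d-1}=0$ and hence $\bar\Xi_d=0$. This plan depends continuously on $z$, so $W_d$ is already bounded on compact sets.
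\end{proof}

\end{document}
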